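\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\X}{\mathsf{X}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\res}{\overrightarrow{P}}
\newcommand{\ort}{\overleftarrow{P}}
\newcommand{\occ}{\textup{occ}}
\newcommand{\cl}{\textup{cl}}
\newcommand{\ii}{\mathrm{i}}

\title{Closing the loop of the occlusion process: guaranteed variance reduction and exact conditions for the central limit theorem}
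\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The occlusion process of Hird and Maire substitutes exact draws from restrictions of the target for some of the states of an MCMC chain. It is known to satisfy a central limit theorem (CLT) when the chain is reversible and geometrically ergodic. We give a necessary and sufficient condition for this CLT, assuming only a law of large numbers, and we correct the formula for the variance. It turns out that occlusion can destroy a CLT, even for a positive reversible kernel and a bounded function. We show that two changes repair this: the chain continues from the substituted draw, and the two states share their weight equally. For every ergodic reversible kernel we find the exact asymptotic variance of the resulting estimator. It never exceeds that of the chain or that of the original process. The CLT holds exactly when an inequality is satisfied on the regions which are never occluded, and so it always holds if there are none. The variance attains a Cram\'er--Rao bound when each region is occluded always or never, and is within a factor of two of it in general. We also characterise geometric ergodicity, without reversibility, and show that the asymptotic running time is unchanged.
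\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Markov chain Monte Carlo (MCMC) estimates an expectation $\mu=P(f)$ by averaging $f$ along a chain with a $P$-invariant kernel $K$. Dependence between the states can make this average very inaccurate. The \emph{occlusion process} of \citet{HM} uses spare computational threads to address the problem. The state space is divided into regions, and the spare threads produce exact draws from $P$ conditioned on these regions. A state of the chain which lies in region $i$ is replaced in the average by such a draw with probability $\alpha_i$. The chain never sees the draws.

The theory in \citet{HM} consists of inheritance results. It culminates in their Theorem 20 and Corollary 21: if $K$ is geometrically ergodic then so is the occlusion process, and if $K$ is also reversible then the occluded estimator satisfies a central limit theorem (CLT) for every $f\in L^2(P)$. They leave open whether a CLT for the chain alone gives a CLT for the occluded estimator, and when the variance is reduced. They also ask how the two kinds of sample are best combined without bias.

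We first remove both hypotheses from their CLT and obtain a condition which is necessary and sufficient. The condition shows that a CLT is not inherited in general. Moreover, at a constant occlusion probability the variance can be reduced for all $f$ only if the chain is lumpable with respect to the regions.

Our main result is that these defects disappear once the loop is closed. In the \emph{closed-loop occlusion process} the chain continues from the occluding draw, and the occluded and occluding states each get weight $1/2$. For every ergodic reversible $K$ and every $f\in L^2(P)$, we show that the asymptotic variance is
\begin{equation}\label{eq:main}
\sigma^2_\cl(f)=\inf_{g\in\cG}\left\{\sigma^2_K(f-g)+w(g)\right\},\qquad
w(g):=\sum_{i:\alpha_i>0}\frac{2-\alpha_i}{\alpha_i}\int_{\X_i}g^2\,dP.
\end{equation}
Here $\sigma^2_K$ is the asymptotic variance under the chain, and $\cG$ is the space of functions in $L^2(P)$ which have mean zero on every region and vanish on the regions with $\alpha_i=0$. One can read $g$ as the part of $f$ which is handed to the exact draws. The choice $g=0$ gives the variance of the chain, and another choice gives the variance of the original occluded estimator. The closed loop achieves the best choice, for all $f$ at once, with no knowledge of $K$. In particular it inherits a CLT from either estimator. It can also have a CLT, and be geometrically ergodic, when neither the chain nor the original process has these properties.

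Feeding exact draws back into a chain is not a new idea, and \citet{HM} list it as a possible extension. With two regions and $\alpha=(1,0)$ our dynamics are those of the memoryless Kick-Kac sampler of \citet{DDEO}, who give sufficient conditions for the geometric ergodicity of their samplers. On finite spaces \citet{CLW} compose $K$ on both sides with complete resampling within regions. They prove that the variance does not increase for functions which are constant on the regions, and obtain a bound with an additive error for other functions. The equal weights are what allow us to treat all functions with no error term.

The closed loop alternates two reversible kernels. \citet{MDO} prove a Peskun-type ordering for such chains under a summability condition on the covariances; see also \citet{Andrieu}. Under that condition, the single inequality $\sigma^2_\cl\le\sigma^2_K$ follows from their theorem by comparing the occlusion step with the identity. What we add is the formula \eqref{eq:main} with no summability condition, the comparison with the original process, the exact criterion for the CLT, and the lower bound. The infimum in \eqref{eq:main} is a parallel sum of quadratic forms in the sense of \citet{AD}.

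For a single reversible kernel, \citet{KV} show that a finite asymptotic variance implies the CLT. \citet{BRZ} recently proved the converse for irreducible aperiodic chains. These results correspond to the case $\alpha\equiv0$ of our main theorem. Our proof uses martingale approximation as in \citet{KV}, the forward--backward decomposition of \citet{LZ}, and characteristic functions stopped at a geometric time as in \citet{BRZ}. Our lower bound uses perturbations of reversible kernels of the kind studied by \citet{GW}; see \citet{GMW} for information bounds for Gibbs samplers.

\subsection{Notation}

The state space $\X$ is Polish. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and $L^2_0(P)$ for the functions with mean zero. Throughout, $f\in L^2(P)$ and $\mu=P(f)$.

The regions $\X_1,\dots,\X_R$ form a measurable partition with $p_i:=P(\X_i)>0$. We let $P_i:=P(\cdot\mid\X_i)$, and $\rho(x)$ is the index of the region containing $x$. As in \citet{HM}, the \emph{resolution} of $f$ is $\res f(x):=P_{\rho(x)}(f)$, and $\ort:=I-\res$. These are complementary orthogonal projections. We put $\cR:=\res L^2_0(P)$. A vector such as $\alpha\in[0,1]^R$ is identified with the function $x\mapsto\alpha_{\rho(x)}$ and with multiplication by that function, which commutes with $\res$. The set which is never occluded is $\N:=\{x:\alpha(x)=0\}$, and $\alpha_*$ is the smallest positive $\alpha_i$, or $1$ if there is none.

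A $P$-invariant kernel $K$ is \emph{ergodic} if the only solutions of $Kh=h$ in $L^2(P)$ are constant. It is \emph{Harris ergodic} if $K^t(x\to\cdot)$ tends to $P$ in total variation for every $x$. It is \emph{geometrically ergodic} if this distance is at most $c(x)\kappa^t$, with $\kappa<1$ and $c$ finite $P$-almost everywhere. We write $\{W_t\}$ for the stationary chain with kernel $K$, and
\[
\hat\mu_K:=\frac1n\sum_{t=1}^nf(W_t),\qquad
\cE_K(h):=\langle h,(I-K)h\rangle=\tfrac12\E|h(W_2)-h(W_1)|^2.
\]
An estimator $\hat\mu$ \emph{satisfies a CLT} if $\sqrt n(\hat\mu-\mu)$ converges in distribution to $N(0,s^2)$ for some $s^2\in[0,\infty)$.

If $K$ is ergodic and reversible, let $\nu_f$ be the spectral measure of $f-\mu$. It has no atom at $1$, and
\[
\sigma^2_K(f):=\int\frac{1+\lambda}{1-\lambda}\,\nu_f(d\lambda)=\lim_{n\to\infty}n\Var(\hat\mu_K)\in[0,\infty].
\]
The square root of $\sigma^2_K$ satisfies the triangle inequality. The spectral theorem and the Cauchy--Schwarz inequality give, for $u,h\in L^2(P)$ and when $\sigma^2_K(f)<\infty$,
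\begin{equation}\label{eq:spectral}
\sigma^2_K((I-K)u)=\|u\|^2-\|Ku\|^2,\qquad
\langle f-\mu,h\rangle^2\le\tfrac12\left(\sigma^2_K(f)+\Var_P(f)\right)\cE_K(h).
\end{equation}

\subsection{Paper Structure}

Section \ref{sec:open} treats the original process. Theorem \ref{thm:open} gives the exact condition for its CLT, and Proposition \ref{prop:limits} and Example \ref{ex:sticky} show what it fails to inherit. Section \ref{sec:closed} defines the closed-loop process and states the main result, Theorem \ref{thm:main}. Geometric ergodicity is treated in Theorem \ref{thm:geo} and optimality in Theorem \ref{thm:lower}. Section \ref{sec:sim} explains how to run the process on a threaded computer, and Section \ref{sec:discussion} records what remains open. The proofs are collected in Section \ref{sec:proofs}.

\section{The occlusion process}\label{sec:open}

Define the \emph{occlusion kernel}
\[
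A(x\to dz):=(1-\alpha(x))\,\delta_x(dz)+\alpha(x)\,P_{\rho(x)}(dz).
\]
It is $P$-reversible. As an operator $A=I-\alpha\ort$, so $0\le A\le I$. The function $Af$ is called $f_\alpha$ in \citet{HM}. In their process, $\{X_t\}$ is a chain with kernel $K$, and given this chain the variables $Z_t\sim A(X_t\to\cdot)$ are independent. The occluded estimator is
\[
\hat\mu_\occ:=\frac1n\sum_{t=1}^nf(Z_t).
\]

\subsection{The central limit theorem}

\begin{thm}\label{thm:open}
Let $K$ be $P$-invariant. Suppose the law of $X_1$ is such that $n^{-1}\sum_{t=1}^ng(X_t)\to P(g)$ almost surely for every $g\in L^1(P)$. Put
\[
U_n:=\frac1{\sqrt n}\sum_{t=1}^n\left(Af(X_t)-\mu\right),\qquad
\tau^2:=\|f\|^2-\|Af\|^2=\sum_{i=1}^R\alpha_i(2-\alpha_i)\,p_i\Var_{P_i}(f).
\]
Then $\sqrt n(\hat\mu_\occ-\mu)$ is tight if and only if $U_n$ is tight. It converges in distribution if and only if $U_n$ does, and its limit is then the convolution of the limit of $U_n$ with $N(0,\tau^2)$. In particular, $\hat\mu_\occ$ satisfies a CLT if and only if the chain average of $Af$ does. If $X_1\sim P$, then $n\Var(\hat\mu_\occ)=\Var(U_n)+\tau^2$ for every $n$.
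\end{thm}

The proof is in Section \ref{pf:open}. For an ergodic reversible kernel the asymptotic variance is therefore
\begin{equation}\label{eq:occvar}
\sigma^2_\occ(f):=\sigma^2_K(Af)+\tau^2.
\end{equation}
If $K$ is also geometrically ergodic this is always finite, and we recover \citet[Corollary 21]{HM}.

The variance in Theorem \ref{thm:open} differs from the one in Propositions 7 and 22 of \citet{HM}. Those results, and their Lemma 4, rest on the identity $\E[f(X_t)\mid\rho(X_1),\dots,\rho(X_n)]=\res f(X_t)$. This fails in general, because the neighbouring regions carry information about the position of $X_t$ within its own. For reversible $K$ and constant $\alpha$, the term missing from their lag $k$ covariance is
\begin{equation}\label{eq:missing}
2\alpha(1-\alpha)\langle\res f,K^k\ort f\rangle.
\end{equation}
Their Theorem 20 and Corollary 21 are not affected.

\subsection{What is not inherited}

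Conditioning can increase the variance of an MCMC estimator \citep{Geyer}. For a constant occlusion probability we can say exactly when occlusion is safe.

\begin{prop}\label{prop:limits}
Let $K$ be Harris ergodic, let $X_1\sim P$, and let $\alpha$ be a positive constant.
\begin{enumerate}
\item The implication ``if $\hat\mu_K$ satisfies a CLT then so does $\hat\mu_\occ$'' holds for all $f\in L^2(P)$ if and only if the chain average of each $\one_{\X_i}$ satisfies a CLT.
\item Suppose also that $K$ is reversible and that $I-K$ is invertible on $L^2_0(P)$. Then $\sigma^2_\occ(f)\le\sigma^2_K(f)$ for all $f$ if and only if $K\res=\res K$ and $\langle g,Kg\rangle\ge0$ whenever $\res g=0$.
\end{enumerate}
\end{prop}

See Section \ref{pf:limits} for the proof. The commutation in part 2 is lumpability: up to null sets, $K(x\to\X_j)$ depends on $x$ only through $\rho(x)$. The next example shows how badly things can go without it.

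\begin{ex}\label{ex:sticky}
Let $P$ be uniform on $(0,1)$, with regions $(0,\frac12]$ and $(\frac12,1)$, and let
\[
K(x\to dy)=(1-x)\,\delta_x(dy)+2xy\,dy.
\]
This kernel is Harris ergodic, reversible and positive, and $\cE_K(h)=\int xh^2\,dx-2(\int xh\,dx)^2$. Take $u(x)=2-3x$ and $f(x)=(I-K)u(x)=x(2-3x)$. Then $\sigma^2_K(f)=2\langle f,u\rangle-\|f\|^2=11/30$, and $\hat\mu_K$ satisfies a CLT.

The resolution $\res f$ equals $\frac14$ on the first region and $-\frac14$ on the second. For $h(x)=x^{-1}\one\{\eta<x<\frac12\}$ and $\ell=\log(1/(2\eta))$ we have $\langle\res f,h\rangle=\ell/4$ and $\cE_K(h)\le\ell$. Letting $\eta\downarrow0$ in \eqref{eq:spectral} shows that $\sigma^2_K(\res f)=\infty$. Since $Af=(1-\alpha)f+\alpha\res f$, we get
\[
\sigma^2_\occ(f)=\infty\quad\text{for every constant }\alpha>0.
\]
By Theorem \ref{thm:open}, and Theorem \ref{thm:main} below with $\alpha\equiv0$, the sequence $\sqrt n(\hat\mu_\occ-\mu)$ is not even tight.
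\end{ex}

With $\alpha=1$ and $n$ large, the example answers Open Question 3 of \citet{HM} in the affirmative, and it is a counterexample to their Lemma 4. It also has $\langle\res f,K\ort f\rangle=-1/192$, so \eqref{eq:missing} does not vanish for $k=1$ and $0<\alpha<1$.

\section{Theoretical properties of the closed-loop occlusion process}\label{sec:closed}

\begin{defn}\label{defn:closed}
The \emph{closed-loop occlusion process} $\{(X_t,S_t,Z_t)\}$ evolves as follows from $X_t$.
\begin{enumerate}
\item Draw $S_t\sim\textup{Bernoulli}(\alpha(X_t))$.
\item If $S_t=1$ draw $Z_t\sim P_{\rho(X_t)}$. Otherwise set $Z_t=X_t$.
\item Draw $X_{t+1}\sim K(Z_t\to\cdot)$.
\end{enumerate}
Its estimator is
\[
\hat\mu_\cl:=\frac1n\sum_{t=1}^n\frac{f(X_t)+f(Z_t)}2.
\]
\end{defn}

If $X_1\sim P$ the process is stationary, and every $X_t$ and $Z_t$ has law $P$. It then uses as many steps of $K$ as the original process and, on average, as many draws from each $P_i$.

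\subsection{Variance reduction and the central limit theorem}

For $R\ge2$ let $\gamma:=\min\{\cE_K(u):u\in\cR,\ \|u\|=1\}$. For reversible $K$ this is the spectral gap of the $R\times R$ matrix with entries $P_iK(\X_j)$. It is positive whenever $K$ is ergodic, because $\cR$ has finite dimension.

\begin{thm}\label{thm:main}
Let $K$ be ergodic and $P$-reversible, let $X_1\sim P$, and let $f\in L^2(P)$ and $\alpha\in[0,1]^R$ be arbitrary. Define $\sigma^2_\cl(f)\in[0,\infty]$ by \eqref{eq:main}.
\begin{enumerate}
\item The estimator $\hat\mu_\cl$ is unbiased, and $n\Var(\hat\mu_\cl)\to\sigma^2_\cl(f)$. If $K$ is positive then $n\Var(\hat\mu_\cl)\le\sigma^2_\cl(f)$ for every $n$.
\item We have
\[
\sigma^2_\cl(f)\le\min\left\{\sigma^2_K(f),\ \sigma^2_\occ(f)\right\}.
\]
This remains true if the original process is run with any probabilities $\alpha'_i\le\alpha_i$.
\item The following are equivalent:
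\begin{enumerate}
\item $\sigma^2_\cl(f)<\infty$;
\item $\hat\mu_\cl$ satisfies a CLT;
\item $\sqrt n(\hat\mu_\cl-\mu)$ is tight;
\item there is a $C<\infty$ such that $\langle f-\mu,h\rangle^2\le C\,\cE_K(h)$ for all $h\in L^2(P)$ which vanish outside $\N$.
\end{enumerate}
The variance in the CLT is $\sigma^2_\cl(f)$. If $K$ is Harris ergodic and $\alpha\not\equiv0$, the CLT then holds for every initial law.
\item If every $\alpha_i$ is positive, the CLT holds for all $f\in L^2(P)$, and for $R\ge2$
\[
\sigma^2_\cl(f)\le\frac{2-\alpha_*}{\alpha_*}\cdot\frac2\gamma\,\Var_P(f).
\]
\end{enumerate}
\end{thm}

The proof is in Section \ref{pf:main}. Condition (d) depends on the occlusion scheme only through $\N$. When $\N=\X$ it is the condition of Kipnis and Varadhan. It weakens as $\N$ shrinks, and it is vacuous when $\N$ is empty. In Example \ref{ex:sticky} we have $\gamma=3/8$. There the closed loop has variance at most $11/30$ for the given $f$, and it has a CLT for every square-integrable function, including $\res f$, for which both of the other estimators fail.

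We also obtain, for the closed loop, the kind of inheritance which \citet{HM} ask for.

\begin{cor}\label{cor:inherit}
In the setting of Theorem \ref{thm:main}, suppose that $\hat\mu_K$ or $\hat\mu_\occ$ satisfies a CLT with variance $s^2$. Then $\hat\mu_\cl$ satisfies a CLT with variance at most $s^2$.
\end{cor}

Indeed, part 3 with $\alpha\equiv0$, together with Theorem \ref{thm:open} in the second case, identifies $s^2$ with $\sigma^2_K(f)$ or $\sigma^2_\occ(f)$. Parts 2 and 3 then apply.

The improvement over the chain is usually strict. Suppose $I-K$ is invertible on $L^2_0(P)$. Differentiating the convex objective in \eqref{eq:main} at $g=0$ shows that $\sigma^2_\cl(f)=\sigma^2_K(f)$ exactly when $(I+K)(I-K)^{-1}(f-\mu)$ is constant on each region with $\alpha_i>0$.

\begin{ex}\label{ex:sharp}
Both the equal weights and reversibility are needed for variance reduction. Take $R=1$ and $\alpha=1$, so that the $Z_t$ are independent. If $K$ flips the sign on $\{-1,1\}$ and $f(x)=x$, then $\sigma^2_K(f)=0$, whereas the average of $(1-\beta)f(X_t)+\beta f(Z_t)$ has asymptotic variance $(2\beta-1)^2$. So only $\beta=\frac12$ works. If $K$ is the rotation of $\mathbb{Z}/3\mathbb{Z}$, which is not reversible, then $\hat\mu_K$ has asymptotic variance zero and $\hat\mu_\cl$ has asymptotic variance $\frac14\Var_P(f)$.
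\end{ex}

\subsection{Geometric ergodicity}

The original process contains the chain as a component, so it cannot be geometrically ergodic unless $K$ is. The closed loop needs less. In stationarity, the probability of seeing no occlusion in $n$ steps is
\[
b_n:=\E\prod_{t=1}^n\left(1-\alpha(W_t)\right).
\]

\begin{thm}\label{thm:geo}
Let $K$ be Harris ergodic, not necessarily reversible, and let $\alpha\not\equiv0$. The closed-loop process is geometrically ergodic if and only if $b_n$ decays geometrically. This is the case if $K$ is geometrically ergodic, and also if $\N$ is empty. If $K$ is reversible, it is the case if and only if $\mathbb{P}(W_1,\dots,W_n\in\N)$ decays geometrically.
\end{thm}

A proof is given in Section \ref{pf:geo}.

\subsection{Optimality}

We now compare $\hat\mu_\cl$ with other unbiased uses of the same resources.

\begin{defn}\label{defn:procedure}
A \emph{procedure} receives one draw from $P$ and then makes a bounded number of requests. Each request is for a draw from $K(x\to\cdot)$ at some $x$, or for a draw from some $P_i$. The requests and the output are measurable functions of the earlier draws and of an independent random seed.

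The procedure is \emph{unbiased} if its output has mean $P'(f)$ whenever the draws are supplied by an ergodic reversible pair $(P',K')$ with $dP'/dP$ bounded away from $0$ and $\infty$. It has \emph{budget} $(n,\alpha)$ if, under $(P,K)$, the expected number of requests to $K$ from points of $B$ is at most $nP(B)$ for every measurable $B$, and the expected number of requests to $P_i$ is at most $n\alpha_ip_i$.
\end{defn}

The estimators $\hat\mu_K$, $\hat\mu_\occ$ and $\hat\mu_\cl$ are all unbiased procedures with budget $(n,\alpha)$. A general procedure may be adaptive and nonlinear, and it may be tuned to the true pair $(P,K)$.

\begin{thm}\label{thm:lower}
Let $K$ be ergodic and $P$-reversible, and for each $n$ let $\hat\mu_n$ be an unbiased procedure with budget $(n,\alpha)$. Then
\[
\liminf_{n\to\infty}n\Var(\hat\mu_n)\ \ge\ \inf_{g\in\cG}\Big\{\sigma^2_K(f-g)+\sum_{i:\alpha_i>0}\frac1{\alpha_i}\int_{\X_i}g^2\,dP\Big\}\ \ge\ \frac{\sigma^2_\cl(f)}{2-\alpha_*}.
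\]
In particular, if $\alpha\in\{0,1\}^R$ then $\hat\mu_\cl$ has the smallest asymptotic variance among such procedures, simultaneously for all $f\in L^2(P)$.
\end{thm}

The proof is in Section \ref{pf:lower}.

\section{Efficient simulation of the closed-loop process}\label{sec:sim}

We use the samplers and the cost model of \citet[Section 4]{HM}. Time is measured in rounds. In each round one thread can advance the chain by one step, and each of the other threads makes one rejection sampling attempt with a variational distribution as the proposal. Let $r_ip_i$ be the mean number of accepted draws from $P_i$ per round. In the long run, their Algorithm 1 occludes a fraction $\min\{1,r_i\}$ of the visits to $\X_i$. In their construction the last region is never sampled, so $r_R=0$ and $\X_R\subseteq\N$.

To close the loop, the rejection samplers place their accepted draws in $R$ queues, one for each region. In step 2 of Definition \ref{defn:closed} the chain removes the first draw from the relevant queue, and waits if that queue is empty. Let $T_n$ be the round in which step $n$ is completed.

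\begin{prop}\label{prop:sim}
Let $K$ be ergodic, let $X_1\sim P$, and suppose $\alpha_i\le\min\{1,r_i\}$ for all $i$. The scheme simulates the closed-loop process exactly, and $T_n/n\to1$ almost surely. If $\alpha_i<r_i$ whenever $\alpha_i>0$, then the total waiting time $\sup_n(T_n-n)$ is almost surely finite.
\end{prop}

See Section \ref{pf:sim} for the proof. So the closed loop can be run at the same occlusion rates as the original algorithm in asymptotically the same number of rounds. Overestimating a positive $r_i$ costs time but does not affect correctness. The cost model ignores communication, which the queues require and the original algorithm avoids.

\section{Discussion}\label{sec:discussion}

\subsection{Summary}

The original occluded estimator behaves as the chain average of $Af$ plus independent Gaussian noise (Theorem \ref{thm:open}). Since $Af$ can be much harder for the chain than $f$, neither a CLT nor a reduction in variance is guaranteed. Closing the loop and weighting the two states equally replaces the fixed splitting $f=Af+(I-A)f$ by the best splitting in \eqref{eq:main}. For reversible kernels this gives variance dominance over both estimators and an exact criterion for the CLT (Theorem \ref{thm:main}). No unbiased procedure with the same budget can improve on it by a factor of two (Theorem \ref{thm:lower}).

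\subsection{Extensions}

Our comparisons are asymptotic, and we do not claim that $\Var(\hat\mu_\cl)\le\Var(\hat\mu_K)$ at every finite $n$. When some $\alpha_i$ lies strictly between $0$ and $1$, a gap of at most $2-\alpha_*$ remains in Theorem \ref{thm:lower}. That theorem concerns procedures which use only the draws. Values of the density and acceptance counts of the rejection samplers carry further information, which it would be useful to exploit. Finally, Example \ref{ex:sharp} shows that $\hat\mu_\cl$ need not improve on a nonreversible chain, and we do not know for which nonreversible kernels it does.

\section{Appendix A: Proofs}\label{sec:proofs}

We assume throughout, without loss of generality, that $\mu=0$.

\subsection{Proofs for Section \ref{sec:open}}

\subsubsection{Proof of Theorem \ref{thm:open}}\label{pf:open}

Put $\xi_t:=f(Z_t)-Af(X_t)$ and $V_n:=n^{-1/2}\sum_{t=1}^n\xi_t$, so that $\sqrt n\hat\mu_\occ=U_n+V_n$. Given the chain, the $\xi_t$ are independent and centred. For $L\ge0$ let
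\[
s_L(x):=\int(f(z)-Af(x))^2\,\one\{|f(z)-Af(x)|\ge L\}\,A(x\to dz).
\]
Then $P(s_0)=\tau^2$, and $P(s_L)\to0$ as $L\to\infty$. If $X_1\sim P$, conditioning on the chain gives the variance identity.

For almost every path of the chain, $n^{-1}\sum_{t\le n}s_L(X_t)\to P(s_L)$ for all integers $L\ge0$. On such a path the conditional variance of $V_n$ tends to $\tau^2$. For $\epsilon>0$ the Lindeberg sum $n^{-1}\sum_{t\le n}s_{\epsilon\sqrt n}(X_t)$ has upper limit at most $P(s_L)$ for every $L$, so it tends to zero. The Lindeberg--Feller theorem gives $\E[e^{\ii\theta V_n}\mid\{X_t\}]\to e^{-\theta^2\tau^2/2}$ almost surely. Hence $V_n$ is tight, which proves the claim about tightness. By dominated convergence,
\[
\E\,e^{\ii\theta(U_n+V_n)}-e^{-\theta^2\tau^2/2}\,\E\,e^{\ii\theta U_n}\longrightarrow0.
\]
The Gaussian factor is continuous and never zero, so L\'evy's continuity theorem gives the claim about convergence in both directions. If the limit of $U_n+V_n$ is $N(0,s^2)$, then the limit of $U_n$ has characteristic function $e^{-\theta^2(s^2-\tau^2)/2}$. It is therefore normal, with $s^2\ge\tau^2$. \qed

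\subsubsection{Proof of Proposition \ref{prop:limits}}\label{pf:limits}

\paragraph{Part 1.} For a stationary, irreducible and aperiodic chain, a centred $f\in L^2(P)$ satisfies a CLT if and only if its partial sums divided by $\sqrt n$ are tight (\citealp[Theorem II.3.1]{Chen}; \citealp[Theorem 2.1]{BRZ}). So the set $\mathcal C\subseteq L^2_0(P)$ of such functions is a vector space. By Theorem \ref{thm:open}, the implication holds for all $f$ if and only if $A\mathcal C\subseteq\mathcal C$. Since $A=(1-\alpha)I+\alpha\res$, this is equivalent to $\res\mathcal C\subseteq\mathcal C$, which certainly holds if $\cR\subseteq\mathcal C$.

Conversely, suppose $\res\mathcal C\subseteq\mathcal C$. For $u\in\cR$ the partial sums of $(I-K)u$ differ by a bounded amount from a martingale with bounded increments, so $(I-K)u\in\mathcal C$. If $u\ne0$ then $\langle u,\res(I-K)u\rangle=\cE_K(u)>0$ by ergodicity. Thus $\res(I-K)$ is injective on the finite-dimensional space $\cR$, and so maps it onto itself. Hence $\cR\subseteq\mathcal C$.

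\paragraph{Part 2.} Let $H:=K(I-K)^{-1}$ on $L^2_0(P)$. Then $\sigma^2_K(f)=\|f\|^2+2\langle f,Hf\rangle$, and \eqref{eq:occvar} gives $\sigma^2_\occ(f)=\|f\|^2+2\langle Af,HAf\rangle$. So dominance means $H-AHA\ge0$. Assume this and take $u\in\cR$. Since $Au=u$, we have $\langle u,(H-AHA)u\rangle=0$, and therefore
\[
0=(H-AHA)u=\alpha\ort Hu.
\]
Thus $(I-K)^{-1}=I+H$ maps $\cR$ into, and hence onto, itself. So $K\cR\subseteq\cR$, and by self-adjointness $K$ commutes with $\res$. Whenever they commute, $H-AHA=\alpha(2-\alpha)H\ort$. This is nonnegative if and only if $K$ is nonnegative on the range of $\ort$. \qed

\subsection{Proofs for Section \ref{sec:closed}}

Since $0\le A\le I$ we have $(I-A)^2\le I-A^2$, that is,
\begin{equation}\label{eq:A}
\|h-Ah\|^2\le\|h\|^2-\|Ah\|^2.
\end{equation}
It follows that the stationary closed-loop process is ergodic whenever $K$ is. Indeed, a square-integrable harmonic function of $(x,s,z)$ is a function $h$ of $z$ alone, and it satisfies $KAh=h$. Then $\|Ah\|=\|h\|$, so $Ah=h$ by \eqref{eq:A}. Hence $Kh=h$, and $h$ is constant.

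\subsubsection{A duality lemma}

Let $K$ be ergodic and reversible. Let $d\in[0,\infty)^R$ be positive exactly where $\alpha$ is, and put $D:=d\ort$. For $g\in\cG$ and $f\in L^2_0(P)$ define
\[
w_d(g):=\sum_{i:d_i>0}\frac1{d_i}\int_{\X_i}g^2\,dP,\qquad
\mathcal V_d(f):=\inf_{g\in\cG}\{\sigma^2_K(f-g)+w_d(g)\}.
\]
Define bounded operators $J:L^2_0(P)\to L^2_0(P)\oplus\cG$ and $\Gamma:L^2_0(P)\to L^2_0(P)$ by
\[
Ju:=\left((I-K^2)^{1/2}u,\ D^{1/2}(I+K)u\right),\qquad \Gamma u:=(I-K)u+D(I+K)u.
\]

\begin{lem}\label{lem:dual}
For $f\in L^2_0(P)$,
\begin{equation}\label{eq:dual}
\mathcal V_d(f)=\sup_{u\in L^2_0(P)}\left\{2\langle f,(I+K)u\rangle-\|Ju\|^2\right\}.
\end{equation}
If this is finite, there are $u_m\in L^2_0(P)$ with $\|Ju_m\|^2\to\mathcal V_d(f)$ and $\mathcal V_d(f-\Gamma u_m)\to0$.
\end{lem}

\begin{proof}
Call the supremum $s$. Let $h=(I+K)u$, and let $g\in\cG$ have $\sigma^2_K(f-g)<\infty$. The Cauchy--Schwarz inequality gives
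\[
\langle f-g,h\rangle^2\le\sigma^2_K(f-g)\,\|(I-K^2)^{1/2}u\|^2,\qquad
\langle g,h\rangle^2\le w_d(g)\,\|D^{1/2}h\|^2.
\]
So $2\langle f,h\rangle\le\sigma^2_K(f-g)+w_d(g)+\|Ju\|^2$, and $s\le\mathcal V_d(f)$.

Now suppose $s<\infty$. Rescaling $u$ shows that $Ju\mapsto\langle f,(I+K)u\rangle$ is a well-defined linear functional of norm $\sqrt s$ on the range of $J$. So there is a $z=(a,b)$ in the closure of that range with $\|z\|^2=s$ and
\begin{equation}\label{eq:riesz}
\langle f,(I+K)u\rangle=\langle z,Ju\rangle\quad\text{for all }u\in L^2_0(P).
\end{equation}
Put $g:=D^{1/2}b\in\cG$, so that $w_d(g)=\|b\|^2$. Then \eqref{eq:riesz} says that $(I+K)(f-g)=(I-K^2)^{1/2}a$, and therefore $(1+\lambda)^2\nu_{f-g}(d\lambda)=(1-\lambda^2)\nu_a(d\lambda)$. The points $\pm1$ contribute nothing to $\sigma^2_K(f-g)$, so
\[
\sigma^2_K(f-g)=\int_{(-1,1)}\frac{(1+\lambda)^2}{1-\lambda^2}\,\nu_{f-g}(d\lambda)\le\|a\|^2.
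\]
Thus $\mathcal V_d(f)\le\|a\|^2+\|b\|^2=s$, which proves \eqref{eq:dual}.

Finally choose $u_m$ with $Ju_m\to z$. Since $\langle\Gamma u_m,(I+K)u\rangle=\langle Ju_m,Ju\rangle$, equations \eqref{eq:dual} and \eqref{eq:riesz} give $\mathcal V_d(f-\Gamma u_m)\le\|z-Ju_m\|^2\to0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

In this proof $d=\alpha/(2-\alpha)$. Then $D=(I-A)(I+A)^{-1}$, $w_d=w$ and $\mathcal V_d=\sigma^2_\cl$. Write $F_n(f):=\frac12\sum_{t=1}^n(f(X_t)+f(Z_t))$. For $u,v\in L^2(P)$ define
\begin{align*}
M_n&:=\sum_{t=1}^n\left[v(Z_t)-Av(X_t)\right]+\sum_{t=1}^{n-1}\left[u(X_{t+1})-Ku(Z_t)\right],\\
M_n^*&:=\sum_{t=1}^n\left[v(X_t)-Av(Z_t)\right]+\sum_{t=1}^{n-1}\left[u(Z_t)-Ku(X_{t+1})\right].
\end{align*}
The path $(X_1,Z_1,\dots,X_n,Z_n)$ is generated by the reversible kernels $A,K,\dots,K,A$, so it has the same law as its reversal. Each step of the path contributes one \emph{forward} summand to $M_n$ and one \emph{backward} summand to $M_n^*$. The forward summands are martingale differences for the path, and the backward summands are martingale differences for its reversal. In particular $M_n$ is orthogonal to functions of $X_1$, $M_n^*$ is orthogonal to functions of $Z_n$, and
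\begin{equation}\label{eq:mvar}
\E M_n^2=\E(M_n^*)^2=n\left(\|v\|^2-\|Av\|^2\right)+(n-1)\left(\|u\|^2-\|Ku\|^2\right).
\end{equation}

\paragraph{Part 1: upper bound.} Unbiasedness holds because all states have law $P$. We claim that for $g\in\cG$ and $k\in L^2_0(P)$ with $\sigma^2_K(k)<\infty$,
\begin{equation}\label{eq:upper}
\E F_n(k+g)^2\le\|k\|^2+(n-1)\sigma^2_K(k)+n\,w(g).
\end{equation}
Let $v=g/\alpha$ outside $\N$ and $v=0$ on $\N$. Then $(I-A)v=g$ and $\|v\|^2-\|Av\|^2=w(g)$. If $k=(I-K)u$, adding $M_n$ and $M_n^*$ gives
\[
2F_n(k+g)=\left[k(X_1)+M_n\right]+\left[k(Z_n)+M_n^*\right].
\]
By \eqref{eq:mvar} and \eqref{eq:spectral}, the second moment of each bracket equals the right side of \eqref{eq:upper}. The triangle inequality proves the claim for such $k$. For general $k$, apply it to $k_\epsilon:=\one_{[-1,1-\epsilon]}(K)k$. This lies in the range of $I-K$, has $\sigma^2_K(k_\epsilon)\le\sigma^2_K(k)$, and tends to $k$ in $L^2(P)$ as $\epsilon\downarrow0$.

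Taking $k=f-g$ in \eqref{eq:upper} gives $\limsup_n n^{-1}\E F_n(f)^2\le\sigma^2_\cl(f)$. If $K$ is positive then $\|k\|^2\le\sigma^2_K(k)$, and the bound holds for each $n$.

\paragraph{Part 1: lower bound.} Fix $u\in L^2_0(P)$ and choose
\begin{equation}\label{eq:match}
h:=(I+K)u,\qquad v:=(I+A)^{-1}h.
\end{equation}
Then $\|v\|^2-\|Av\|^2=\langle h,Dh\rangle$, so $\Lambda:=h(X_1)+M_n$ has $\E\Lambda^2\le\|h\|^2+n\|Ju\|^2$. Since $u+Ku=v+Av=h$, the forward summand of any step equals its backward summand plus the increment of $h$ over that step.

Let $Y$ be any one of the $2n$ states of the path. Then $\Lambda$ equals $h(Y)$, plus the backward summands of the steps before $Y$, plus the forward summands of the steps after $Y$. Hence $\E[\Lambda\mid Y]=h(Y)$, and so $\E[F_n(f)\Lambda]=n\langle f,h\rangle$. From $\E(F_n(f)-\Lambda)^2\ge0$ we obtain
\[
\frac1n\E F_n(f)^2\ge2\langle f,h\rangle-\|Ju\|^2-\frac{\|h\|^2}n.
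\]
Let $n\to\infty$, take the supremum over $u$, and apply Lemma \ref{lem:dual}.

\paragraph{Part 2.} The choice $g=0$ in \eqref{eq:main} gives $\sigma^2_K(f)$. For $\alpha'\le\alpha$ take $g=\alpha'\ort f\in\cG$. Then $f-g=A'f$, where $A'$ is the occlusion kernel for $\alpha'$, and
\[
w(g)=\sum_{i:\alpha_i>0}\frac{2-\alpha_i}{\alpha_i}(\alpha_i')^2p_i\Var_{P_i}(f)\le\sum_{i=1}^R\alpha_i'(2-\alpha_i')\,p_i\Var_{P_i}(f).
\]
Comparison with \eqref{eq:occvar} completes the proof of this part.

\paragraph{Part 3: (a) implies (b).} First consider the function $\Gamma u$, with $h$ and $v$ as in \eqref{eq:match}. We have $\Gamma u=(I-K)u+(I-A)v$, and hence $\frac12\Gamma u=u-Av=v-Ku$. Using the first expression at $X_t$ and the second at $Z_t$ gives
\[
F_n(\Gamma u)=M_n+u(X_1)-Ku(Z_n).
\]
Up to a term bounded in $L^2$, this is the sum over $2\le t\le n$ of
\[
u(X_t)-Ku(Z_{t-1})+v(Z_t)-Av(X_t).
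\]
These are stationary ergodic martingale differences with variance $\|Ju\|^2$. The martingale CLT shows that $F_n(\Gamma u)/\sqrt n$ converges to $N(0,\|Ju\|^2)$.

Now take $u_m$ from Lemma \ref{lem:dual}. Then $\|Ju_m\|^2\to\sigma^2_\cl(f)$, and by part 1
\[
\lim_{n\to\infty}\frac1n\E\left(F_n(f)-F_n(\Gamma u_m)\right)^2=\sigma^2_\cl(f-\Gamma u_m)\longrightarrow0\quad\text{as }m\to\infty.
\]
The usual approximation theorem \citep[Theorem 3.2]{Bill} shows that $F_n(f)/\sqrt n$ converges to $N(0,\sigma^2_\cl(f))$. That (b) implies (c) is immediate.

\paragraph{Part 3: (c) implies (d).} Choose $L>0$ with $\mathbb{P}(|F_m(f)|>L\sqrt m)\le\frac18$ for all $m$. For small $\epsilon>0$ let $\delta:=16L^2\epsilon^2$. Let $G$ be independent of the process, with $\mathbb{P}(G=m)=\delta(1-\delta)^m$ for $m\ge0$. Define the complex functions
\[
\phi(x):=\E\left[e^{\ii\epsilon F_G(f)}\mid X_1=x\right],\qquad \omega:=e^{\ii\epsilon f/2},\qquad \chi:=\omega K\phi.
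\]
All three have modulus at most $1$. Since $\E\sqrt G\le\delta^{-1/2}$,
\begin{equation}\label{eq:nondeg}
|1-P(\phi)|\le\tfrac14+\epsilon L\delta^{-1/2}=\tfrac12.
\end{equation}
Conditioning on the first step gives $\phi=\delta+(1-\delta)\omega A\chi$. Consequently
\begin{equation}\label{eq:phi}
|\phi-\omega A\chi|\le2\delta,\qquad |\phi|^2\le\delta+|A\chi|^2.
\end{equation}
As $\|\chi\|=\|K\phi\|$, the nonnegative numbers $\|\phi\|^2-\|K\phi\|^2$ and $\|\chi\|^2-\|A\chi\|^2$ have sum at most $\delta$. By \eqref{eq:A} we get $\|\chi-A\chi\|\le\sqrt\delta$, and so
\[
\|\phi-K\phi\|\le\|\phi-\omega A\chi\|+\|A\chi-\chi\|+\|(\omega^2-1)K\phi\|\le2\delta+\sqrt\delta+\epsilon\|f\|.
\]
Since $2\cE_K(\phi)=\|\phi\|^2-\|K\phi\|^2+\|\phi-K\phi\|^2$, there is a constant $C_0$ such that $\cE_K(\phi)\le C_0^2\epsilon^2$ for all small $\epsilon$.

Choose a sequence $\epsilon\downarrow0$ along which $|\phi|^2$ converges weakly in $L^2(P)$. We have
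\[
\left\|(I-K)|\phi|^2\right\|^2\le2\cE_K(|\phi|^2)\le8\cE_K(\phi)\longrightarrow0.
\]
So the limit is fixed by $K$, and is a constant $c$. By \eqref{eq:nondeg}, $c\ge\frac14$. Because $|\phi|\le1$, the weak convergence also holds against test functions in $L^1(P)$.

Let $h\in L^2(P)$ vanish outside $\N$. On $\N$ we have $A\chi=\chi$, so \eqref{eq:phi} gives $|K\phi-e^{-\ii\epsilon f}\phi|\le2\delta$ there. Hence, along the sequence,
\[
\frac1\epsilon\,\textup{Im}\,P(h\bar\phi K\phi)=-P\Big(h\,\frac{\sin(\epsilon f)}\epsilon\,|\phi|^2\Big)+O(\epsilon)\longrightarrow-c\langle f,h\rangle,
\]
where we used that $h\sin(\epsilon f)/\epsilon\to hf$ in $L^1(P)$. On the other hand $(W_1,W_2)$ is exchangeable, so
\[
\textup{Im}\,P(h\bar\phi K\phi)=\tfrac12\E\left[(h(W_1)-h(W_2))\,\textup{Im}\left(\bar\phi(W_1)\phi(W_2)\right)\right].
\]
The imaginary part on the right has modulus at most $|\phi(W_2)-\phi(W_1)|$. So the whole expression has modulus at most $(\cE_K(h)\cE_K(\phi))^{1/2}\le C_0\epsilon\,\cE_K(h)^{1/2}$. This proves (d) with $C=16C_0^2$.

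\paragraph{Part 3: (d) implies (a).} By Lemma \ref{lem:dual} it suffices to show that $|\langle f,h\rangle|\le C\|Ju\|$ for $h=(I+K)u$. Here and below, $C$ denotes constants which do not depend on $u$. With $h_1:=\one_{\N^c}\ort h$ we have
\[
\cE_K(h)=\langle u,(I+K)(I-K^2)u\rangle\le2\|Ju\|^2,\qquad \|h_1\|^2\le\frac2{\alpha_*}\|Ju\|^2.
\]
If $\N=\X$ the first bound and (d) suffice. Otherwise suppose that $\alpha_1>0$, and put $h':=h-h_1-P_1(h)$. Since $\cE_K^{1/2}$ is a seminorm bounded by $\sqrt2\|\cdot\|$, we have $\cE_K(h')\le C\|Ju\|^2$.

On each region with $\alpha_i>0$ the function $h'$ equals a constant $c_i$, and $c_1=0$. By ergodicity there is an $m\ge1$, depending only on $i$, with $q:=\mathbb{P}(W_1\in\X_1,\ W_{m+1}\in\X_i)>0$. Minkowski's inequality gives
\[
q\,c_i^2\le\E\left(h'(W_{m+1})-h'(W_1)\right)^2\le2m^2\cE_K(h').
\]
Thus $h_2:=\one_{\N^c}h'$ has $\|h_2\|\le C\|Ju\|$. The remainder $h_3:=h'-h_2$ vanishes outside $\N$ and has $\cE_K(h_3)\le C\|Ju\|^2$. Since $f$ is centred, $\langle f,h\rangle=\langle f,h_1+h_2\rangle+\langle f,h_3\rangle$. The Cauchy--Schwarz inequality bounds the first term and (d) bounds the second.

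\paragraph{Part 3: other initial laws.} Until the first occlusion the process follows $K$. A Harris ergodic chain visits $\N^c$ infinitely often, so the first occlusion time $\zeta$ is almost surely finite. By the strong Markov property, from time $\zeta+1$ onwards we see a closed-loop process whose initial law is a mixture of the $P_iK$. This law has a bounded density with respect to $P$.

For a stationary ergodic sequence, a distributional limit of the partial sums divided by $\sqrt n$ persists under every absolutely continuous change of probability \citep{Eagleson}. So the shifted process satisfies the same CLT. On the event $\{\zeta\le m\}$, the sums of length $n$ of the original and shifted processes differ in at most $2m$ terms, and these are tight uniformly in $n$. The difference divided by $\sqrt n$ therefore tends to zero in probability.

\paragraph{Part 4.} If $\N$ is empty then (d) holds trivially. For the bound, let $\bar K$ be the restriction of $\res K$ to $\cR$. It is a self-adjoint contraction with largest eigenvalue $1-\gamma$. Put $u:=(I-\bar K)^{-1}\res f$ and
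\[
g:=f-(I-K)u=\ort f+\ort Ku\in\cG.
\]
Let $a\ge0$ be given by $a^2:=\|u\|^2-\|\bar Ku\|^2$, so that $a^2\le(2/\gamma-1)\|\res f\|^2$, and let $b:=\|\ort Ku\|$. By \eqref{eq:spectral}, $\sigma^2_K(f-g)=a^2-b^2$, and in particular $b\le a$. With $c:=(2-\alpha_*)/\alpha_*\ge1$,
\[
\sigma^2_\cl(f)\le a^2-b^2+c\left(\|\ort f\|+b\right)^2\le c\left(\|\ort f\|+a\right)^2\le\frac{2c}\gamma\|f\|^2.
\]
The second inequality holds because the expression before it increases with $b\ge0$, and the third is Cauchy--Schwarz. \qed

\subsubsection{Proof of Theorem \ref{thm:geo}}\label{pf:geo}

We use two standard facts about a kernel $Q$ with invariant probability $\pi$ (\citealp[Theorem 15.0.1]{MT}; \citealp[Proposition 2.1]{RR}).
\begin{itemize}
\item[(F1)] If $Q$ is irreducible and aperiodic, and the return time to some nonempty finite set has an exponential moment from each point of that set, then $Q$ is geometrically ergodic.
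\item[(F2)] If $Q$ is geometrically ergodic, there are $V\ge1$ with $\pi(V)<\infty$, $C<\infty$ and $\kappa<1$ such that $\sup_{|g|\le V}|Q^tg(x)-\pi(g)|\le CV(x)\kappa^t$ for all $t$ and $\pi$-almost every $x$.
\end{itemize}

\begin{lem}\label{lem:kill}
Let $Q$ be geometrically ergodic, and let $0\le\beta\le1$ be measurable with $\pi(\beta)<1$. Then the expected product of $\beta$ over $n$ consecutive states of the stationary chain decays geometrically.
\end{lem}

\begin{proof}
Work in the Banach space with norm $\textup{ess\,sup}\,|g|/V$. By (F2), the operators $g\mapsto Q^m(\beta g)$ converge in norm to $g\mapsto\pi(\beta g)$, whose spectral radius is $\pi(\beta)<1$. The spectral radius is upper semicontinuous, so $Q^m\beta$ has spectral radius less than $1$ for some $m$. Keeping only every $m$th factor bounds the expected product over $km$ states by $\pi((Q^m\beta)^k\one)\le\pi(V)\|(Q^m\beta)^k\|$.
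\end{proof}

Applying the lemma to the closed-loop process with $\beta=\one\{s=0\}$ proves that geometric decay of $b_n$ is necessary. Applying it to $K$ with $\beta=1-\alpha$ shows that $b_n$ decays geometrically if $K$ is geometrically ergodic. If $\N$ is empty then $b_n\le(1-\alpha_*)^n$.

\paragraph{Sufficiency.} Adjoin to $\X$ one new point, called a label, for each $i$ with $\alpha_i>0$. Let $\tilde X_t$ be $X_t$ if $S_t=0$, and the label of $\rho(X_t)$ if $S_t=1$. Then $A=A_1A_2$, where $A_1$ is the kernel from $X_t$ to $\tilde X_t$, and $A_2$ fixes the points of $\X$ and sends label $i$ to $P_i$. The chain $\{\tilde X_t\}$ has kernel $Q=A_2KA_1$ and invariant law $\pi=PA_1$.

Suppose $Q\psi=\lambda\psi$ in $L^2(\pi)$ with $|\lambda|=1$, and put $h:=A_1\psi$. Then $AKh=\lambda h$, so $\|AKh\|=\|Kh\|$, and \eqref{eq:A} gives $Kh=\lambda h$. Since $K$ is Harris ergodic, $h$ is constant, and so is $\lambda\psi=A_2Kh$. In particular $Q$ is ergodic.

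Each label has positive mass under $\pi$, so every set of positive mass can be reached from it. Some label is reached from every point. Hence $Q$ is irreducible. It is aperiodic, because a cyclic decomposition would give a nonconstant eigenfunction with $|\lambda|=1$. Since $P_iK\le P/p_i$, the return time from label $i$ to the set of labels exceeds $n$ with probability at most $b_n/p_i$. So if $b_n$ decays geometrically, (F1) and (F2) apply to $Q$.

For $t\ge2$, the law of $(X_{t+1},S_{t+1},Z_{t+1})$ is obtained from that of $\tilde X_t$ by a fixed Markov kernel. Its distance from equilibrium, given $(X_1,S_1,Z_1)$, is therefore at most $C\kappa^{t-2}\,\E[V(\tilde X_2)\mid X_1,S_1,Z_1]$. This is finite almost everywhere because $\pi(V)<\infty$.

\paragraph{Reversible kernels.} Let $q_n:=\mathbb{P}(W_1,\dots,W_n\in\N)$. Clearly $q_n\le b_n$. Conversely suppose $q_n\le C\kappa^n$ with $\kappa<1$, and let $K_\N:=\one_\N K\one_\N$. For bounded $h$ we have $\langle h,K_\N^{2n}h\rangle\le\|h\|_\infty^2q_{2n+1}$, so the spectral measure of $h$ for $K_\N$ is supported in $[-\kappa,\kappa]$. By density $\|K_\N\|\le\kappa$. With $\beta=1-\alpha$,
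\[
\beta(x)\beta(y)\le1-\alpha_*+\alpha_*\one_\N(x)\one_\N(y).
\]
Hence $\|\beta K\beta\|\le1-\alpha_*+\alpha_*\kappa<1$, and $b_{2n}=\langle\one,(\beta K\beta K)^n\one\rangle\le\|\beta K\beta\|^n$. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We use Lemma \ref{lem:dual} with $d=\alpha$. Fix a bounded $u\in L^2_0(P)$ and let $h=u+Ku$. For small $|\theta|$ define
\[
P^\theta(dx):=(1+\theta h(x))P(dx),\qquad
K^\theta(x\to dy):=\frac{1+\theta u(x)+\theta u(y)}{1+\theta h(x)}K(x\to dy).
\]
Then $K^\theta$ is a $P^\theta$-reversible Markov kernel. It is ergodic, because its Dirichlet form is comparable to $\cE_K$. The restriction $P^\theta_i$ has density $(1+\theta h)/(1+\theta P_i(h))$ with respect to $P_i$.

The likelihood ratio of a run of the procedure under $(P^\theta,K^\theta)$ to a run under $(P,K)$ is the product of the corresponding densities over the draws. There are boundedly many factors, and their derivatives in $\theta$ are uniformly bounded near $0$. The derivative of the product at $\theta=0$ is a sum $\Lambda$ with one term for each draw $y$. The term is $h(y)$ for the initial draw, $u(y)-Ku(x)$ for a draw from $K(x\to\cdot)$, and $h(y)-P_i(h)$ for a draw from $P_i$. These terms are martingale differences, so the budget gives
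\[
\E\Lambda^2\le\|h\|^2+n\left(\|u\|^2-\|Ku\|^2\right)+n\sum_{i=1}^R\alpha_ip_i\Var_{P_i}(h)=\|h\|^2+n\|Ju\|^2.
\]
We may assume that $\hat\mu_n$ has finite variance. By unbiasedness its mean under $(P^\theta,K^\theta)$ is $\theta\langle f,h\rangle$. Differentiating at $0$ gives $\E[\hat\mu_n\Lambda]=\langle f,h\rangle$. From $\E(n\hat\mu_n-\Lambda)^2\ge0$ we obtain
\[
n\Var(\hat\mu_n)\ge2\langle f,h\rangle-\|Ju\|^2-\frac{\|h\|^2}n.
\]
Let $n\to\infty$ and take the supremum over bounded $u$, which are dense in $L^2_0(P)$. Lemma \ref{lem:dual} gives the first inequality of the theorem. The second holds because $w\le(2-\alpha_*)w_\alpha$ and $2-\alpha_*\ge1$. \qed

\subsection{Proofs for Section \ref{sec:sim}}

\subsubsection{Proof of Proposition \ref{prop:sim}}\label{pf:sim}

Given which attempts are accepted, and in which regions, the accepted draws are independent with laws $P_i$. The chain takes them in order and waits for them if necessary, so it has the law in Definition \ref{defn:closed}.

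We may assume $\alpha\not\equiv0$. For each $i$ with $\alpha_i>0$, let $N_i(t)$ be the number of draws from $P_i$ used in the first $t$ steps. Let $G_i(m)$ be the round in which the $m$th such draw is produced, with $G_i(0)=0$. The ergodic theorem and the strong law give $N_i(t)/t\to\alpha_ip_i$ and $G_i(m)/m\to1/(r_ip_i)$ almost surely. So $a_t:=\max_iG_i(N_i(t))$ satisfies $a_t/t\to\max_i\alpha_i/r_i\le1$.

The completion times obey $T_t=\max\{T_{t-1},a_t\}+1$ with $T_0=0$. Therefore
\[
T_n-n=\max_{1\le t\le n}(a_t-t+1).
\]
This is $o(n)$, and it is bounded in $n$ when $\max_i\alpha_i/r_i<1$. \qed

\end{document}
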